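# IMPORTANCE WEIGHTS CAN REPLACE REPLAY UNDER ADAM: STEERING $d$ PARAMETERS WITH $\log d$ SAMPLES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Data-centric fine-tuning methods reweight a small target dataset, hoping to obtain the model that replaying the pretraining data would give. We ask how many target samples are needed before nonnegative weights can reproduce replay, or any other training run. For a model with $d$ parameters and generic gradients, gradient descent needs more than $d$ samples. We prove that Adam needs exponentially fewer. It can follow any prescribed parameter path as soon as the per-sample gradients take both signs in every coordinate and no two coordinates are proportional. The sign condition is necessary up to zero entries, and it gives the sharp threshold $\log_2 d+O(1)$ for random gradients. We then show that extreme weights are not essential. When gradients are dominated by sampling noise, an arbitrarily small power of $d$ samples suffices, with all nonzero weights within a dimension-independent factor of each other. For weakly correlated coordinates, a path of length $L$ takes $\tilde O(L/\eta)$ steps at learning rate $\eta$, which is optimal up to logarithms. The results concern unmodified Adam with fixed decay rates and assume no particular architecture.

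## 1 INTRODUCTION

Large pretrained models are usually adapted with far fewer examples than trainable parameters. Mixing pretraining data into this stage, known as replay, can improve the result (Kotha & Liang, 2026), but those data are often unavailable. Several recent methods instead use the pretrained model to weight the target examples (Wang et al., 2026; Anonymous, 2027). Prior-Guided Importance Weighting (PGIW; Anonymous, 2027) makes the substitution explicit. It replaces the replay term with a reweighted target loss, updates the weights during training, and optimizes with AdamW.

The analysis of PGIW concerns exact minimizers in a fixed dimension. It leaves open whether weights on $N$ samples can stand in for other data when there are $d\gg N$ parameters. Existing theory suggests that they cannot. A gradient step lies in the cone generated by $N$ vectors, and reweighted gradient descent on linear models and wide networks reaches essentially the same solution as unweighted training (Xu et al., 2021; Zhai et al., 2023).

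In this work, we show that the answer changes under Adam. One step can be weighted so that its gradient vanishes in a chosen coordinate and is large in all others. Adam's second moment then holds the other coordinates nearly still, and the next steps move only the chosen one. As a result, a small fixed dataset can carry the parameters along any path, even one on which every training loss increases.

The paper makes three contributions:

- **Sample threshold.** We give a sign criterion for following every path (Theorem 1). For random gradients the threshold is $\log_2d+O(1)$ samples, whereas gradient descent needs about $2d$ or more (Corollary 2).
- **Bounded weights and optimal speed.** In the noise-dominated regime, $d^{O(\delta)}$ samples suffice for any $\delta>0$, with a weight ratio that does not depend on $d$ (Theorem 4). The proof builds a random weighting that cancels Adam's drift to any polynomial order while keeping its fluctuations.
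- **Separations.** Gradient descent, sign descent, and full-batch Adam with bounded weights all fail on data for which Theorem 4 succeeds (Proposition 6).

These are statements about what weights can express. The schedule is computed from the desired path, so it does not create information about data that nobody has.

## 2 PRELIMINARIES

### 2.1 Importance Weighting

Let $\ell_1,\dots,\ell_N:\mathbb R^d\to\mathbb R$, with $d\ge2$, be the continuously differentiable losses of the target samples. Replay minimizes $\mathcal L_{\rm tgt}+\alpha\mathcal L_{\rm pre}$, where $\mathcal L_{\rm pre}$ is the pretraining loss. A reweighting method has access only to gradients of the form

$$G_t=\sum_{i=1}^N w_{t,i}\nabla\ell_i(\theta_{t-1}),\qquad w_t\in[0,\infty)^N. \tag{1}$$

PGIW takes $w_{t,i}$ proportional to $1+\alpha\,p_{\rm pre}(y_i\mid z_i)/p_{\theta_{t-1}}(y_i\mid z_i)$. As in that method, the weights need not have a constant sum. A zero weight leaves a sample out of the mini-batch, and a step with $w_t=0$ is called *idle*.

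The *column* of coordinate $j$ is the vector $g_j(\theta)\in\mathbb R^N$ with entries $g_{ij}(\theta)=\partial_j\ell_i(\theta)$. Thus $G_{t,j}=w_t^\top g_j(\theta_{t-1})$.

### 2.2 Weighted Adam

Starting from $m_0=v_0=0$, Adam (Kingma & Ba, 2015) performs the coordinatewise updates

$$m_t=\beta_1m_{t-1}+(1-\beta_1)G_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)G_t^2,$$

$$\theta_t=\theta_{t-1}-\eta\Delta_t,\qquad \Delta_t=\frac{m_t/(1-\beta_1^t)}{\sqrt{v_t/(1-\beta_2^t)}+\epsilon}. \tag{2}$$

We assume $\beta_1\ge0$, $\beta_1^2<\beta_2<1$ and $\epsilon>0$. This covers the default settings. The learning rate $\eta$ is constant, so the weights are the only control.

### 2.3 Problem Formulation

A *path* is a curve $\gamma:[0,L]\to\mathbb R^d$ parametrized by arc length. A run $\theta_0,\dots,\theta_n$ *follows $\gamma$ within $\zeta$* if $\theta_0=\gamma(0)$ and there are $0=s_0\le\dots\le s_n=L$ with

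$$s_t-s_{t-1}\le\zeta,\qquad\|\theta_t-\gamma(s_t)\|\le\zeta\qquad(1\le t\le n). \tag{3}$$

An optimizer is *steerable* on an open set $\Omega$ if, for every path in $\Omega$, every $\zeta>0$ and all sufficiently small $\eta$, some nonnegative weights make it follow the path within $\zeta$.

The path may be the gradient flow of the replay objective, or the polygon through the iterates of any optimizer on any data. Steerability therefore means that weights can reproduce both the outcome of replay and its intermediate checkpoints. It requires no overlap between the target and pretraining distributions.

## 3 STEERING BY IMPORTANCE WEIGHTS

### 3.1 Theory of the Sample Threshold

**Theorem 1.** *(proved in Appendix B.2) Let $\Omega\subset\mathbb R^d$ be open.*

*(i) Suppose that at every $\theta\in\Omega$, each column has a positive and a negative entry, and no two columns are proportional. Then Adam is steerable on $\Omega$. For small enough $\eta$, a path of length $L$ takes at most $300\sqrt d\,L/\eta$ steps.*

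*(ii) If at some $\theta\in\Omega$ a column has only positive entries or only negative entries, then Adam is not steerable on $\Omega$.*

The criterion involves only single coordinates and pairs. It is therefore met by logarithmically many random samples.

**Corollary 2.** *(proved in Appendix B.3) Let the $N\ge2$ samples be i.i.d.*

*(a) Consider a binary classifier linearized at the checkpoint, with $\ell_i(\theta)=\log(1+e^{-y_i(b_i+z_i^\top\theta)})$. Suppose that $yz$ has a density and that each of its coordinates takes each sign with probability at least $p$. Then Adam is steerable on all of $\mathbb R^d$ with probability at least $1-2d(1-p)^N$. If the coordinates of $yz$ are independent and symmetric, then*

$$\Pr(\text{Adam is steerable})=(1-2^{1-N})^d, \tag{4}$$

*whereas gradient descent with momentum is steerable with probability at most $\Pr(\mathrm{Bin}(N-1,\tfrac12)\ge d)$.*

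*(b) Consider any model and a path fixed before sampling. Suppose that on the path each $\partial_j\ell(\cdot\,;x)$ is bounded by $1$ in absolute value and is $b$-Lipschitz. Suppose also that, for some $a>0$, at each point of the path and for each $j\neq l$, two independent samples satisfy*

$$g_{1j}\ge a,\qquad g_{2j}\le-a,\qquad|g_{1j}g_{2l}-g_{1l}g_{2j}|\ge a$$

*with probability at least $p$. Then Adam is steerable on a neighborhood of the path with probability at least $1-d^2(1+5bL/a)(1-p)^{\lfloor N/2\rfloor}$.*

The probability in (4) passes from near $0$ to near $1$ within a bounded window around $N=\log_2d$. For $d=10^7$ it exceeds $0.99$ at $N=32$, while gradient descent needs about twenty million samples or more. In (a) the path may depend on the samples, so it can be the actual replay run.

### 3.2 Theory of Bounded Weights

The proof of Theorem 1 uses weights whose ratio is exponential in $d$. We now remove this feature when per-sample gradients are dominated by noise. Let $\sigma_j=\|g_j\|/\sqrt N$ and $h_j=g_j/\sigma_j$.

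**Assumption 3.** *Fix $\delta\in(0,1)$ and $A\ge1$, and let $2d^\delta\le N\le d^A$. On the $d^{-A}$-neighborhood of the path, each $g_{ij}$ is $d^A$-Lipschitz, $d^{-A}\le\sigma_j\le d^A$, and*

$$\Big|\frac1N\sum_ih_{ij}\Big|\le d^{-\delta},\qquad\max_i|h_{ij}|\le d^{\delta/4},\qquad\frac{|\langle h_j,h_l\rangle|}N\le\mu\le1-\delta\quad(j\ne l). \tag{5}$$

The conditions in (5) ask for a small signal-to-noise ratio, no dominant sample, and no duplicated coordinate.

**Theorem 4.** *(proved in Appendix B.4) There are constants $\Lambda=\Lambda(\delta,\beta_1,\beta_2)$ and $C=C(\delta,A,\beta_1,\beta_2)$ with the following property. Suppose that Assumption 3 holds, $d\ge C$, $\eta\le d^{-C}$ and $S\ge\epsilon d^C$. Then some schedule with*

$$w_{t,i}\in\{0\}\cup[S,\Lambda S]\qquad\text{for all }t,i$$

*makes Adam follow the path within $\eta d^2$. The number of steps is at most $(1+\sqrt d\,L/\eta)\log^Cd$. If $\mu\le d^{-\delta}$, it is at most*

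$$(1+L/\eta)\log^Cd. \tag{6}$$

The common factor $S$ is a fixed loss scale whose only role is to make $\epsilon$ negligible. Adam moves each coordinate by $O(\eta)$ per step, so an axis-parallel segment needs order $L/\eta$ steps. Hence (6) is optimal up to logarithms.

**Remark 5.** The first condition in (5) is close to the regime for which PGIW was designed. Computed on these samples with a diagonal empirical Fisher matrix, PGIW's discrepancy statistic equals $d^{-1}\sum_j(N^{-1}\sum_ih_{ij})^2$. The PGIW theory takes the discrepancy to be $O(1/N)$.

Few samples are needed to meet the assumption. Fix a path of length at most $d^A$ before sampling, and assume the same polynomial bounds on Lipschitz constants and population scales. Suppose that the population form of (5) holds on the path with bounds $d^{-\delta}/2$, $d^{\delta/4}/2$ and $\mu-d^{-\delta}/2$. For $N=\lceil d^{4\delta}\rceil$, Hoeffding's inequality makes all standardized first and second moments accurate to $o(d^{-\delta})$ on a net of polynomial size. Assumption 3 then holds, with a larger $A$, with probability tending to one.

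### 3.3 Algorithm

Both theorems use feedback over short blocks of steps. In Theorem 4, a block draws two mini-batches and mixes them according to a *program*, which is a finite sequence $u_1,\dots,u_T\in[0,\infty)^2$ with $u_1\ne0$. The distribution of programs comes from Lemma 10 and depends only on $\delta,\beta_1,\beta_2$. The progress level $\rho$ is set in Appendix B.4.

**Algorithm 1** Steering with bounded weights

1. Take $O(\log d)$ idle steps and set $s=0$.
2. Let $\xi$ be the unit vector along $\theta-\gamma(s)$, or any unit vector if this difference is zero.
3. Draw a program $u$ and two independent weight vectors $W,W'$ from (10). Redraw if a nonzero entry of $W$ or $W'$ lies outside $[1,3]$.
4. Simulate Adam with weights $S(u_{t,1}W+u_{t,2}W')$, followed by $O(\log d)$ idle steps.
5. If the displacement has inner product at most $-\eta\rho$ with $\xi$, execute this block. Otherwise return to line 3.
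6. Set $s\leftarrow\min(s+\eta\rho/2,L)$. Stop if $s=L$, and otherwise return to line 2.

The expected number of simulations per block is $O(\sqrt d/\rho)$, which is polynomial in $d$.

## 4 COMPARISON WITH OTHER TRAINING RULES

We compare Adam with gradient descent with momentum ($\Delta_t=m_t$) and sign descent with momentum ($\Delta_t=\operatorname{sign}m_t$; Bernstein et al., 2018). By the *Gaussian model* we mean the linear losses $\ell_i(\theta)=\sum_jg_{ij}\theta_j$ with independent standard normal $g_{ij}$.

**Proposition 6.** *(proved in Appendix B.5)*

*(a) Suppose that $0\notin\operatorname{conv}\{\nabla\ell_i(\theta)\}$. Gradient descent with momentum cannot follow, to arbitrary accuracy, a $C^1$ path from $\theta$ whose initial velocity is outside the cone generated by the $-\nabla\ell_i(\theta)$. In particular, it is not steerable near $\theta$.*

*(b) In the Gaussian model with $N=o(d^{1/2})$, sign descent with momentum is not steerable, with probability tending to one.*

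*(c) In the Gaussian model with $N=o(d^{1/3})$ and fixed $\Lambda$, Adam with all weights in $[S,\Lambda S]$ is not steerable, with probability tending to one.*

*(d) For any linear losses and at least $90\%$ of the directions $\xi\in\{\pm d^{-1/2}\}^d$, no Adam step under any schedule advances more than $C\eta N$ along $\xi$. Here $C$ depends only on $\beta_1,\beta_2$.*

With $N=\lceil d^{3\delta}\rceil$, the Gaussian model satisfies Assumption 3 with $\mu=d^{-\delta}$, with probability tending to one. This gives the following comparison.

**Table 1:** Samples needed for steerability in the Gaussian model.

| Optimizer | Allowed weights | Samples |
|---|---|---|
| Gradient descent with momentum | $[0,\infty)$ | at least $(2-o(1))d$ |
| Sign descent with momentum | $[0,\infty)$ | at least of order $d^{1/2}$ |
| Adam | $[S,\Lambda S]$ | at least of order $d^{1/3}$ |
| Adam | $\{0\}\cup[S,\Lambda(\delta)S]$ | $\lceil d^{3\delta}\rceil$ suffice |
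| Adam | $[0,\infty)$ | threshold $\log_2d+O(1)$ |

Part (b) shows that coordinatewise normalization alone does not explain the effect. Part (c) shows that Theorem 4 needs the freedom to leave samples out of a batch. It also covers full-batch PGIW whenever its weights stay within a fixed ratio. Part (d) shows that even in typical dense directions, (6) can be improved by at most $N$ times a logarithmic factor.

## 5 RELATED WORK

Byrd & Lipton (2019) observed that the effect of importance weights fades during training. Xu et al. (2021) and Zhai et al. (2023) proved versions of this for gradient descent, the latter with time-varying weights. Proposition 6(a) is a local form of their span argument. Adaptive methods are known to leave that span (Wilson et al., 2017).

The closest mechanism is due to Reddi et al. (2018), who showed that the second moment can make Adam move uphill in one dimension; see also Heilman & Mohanty (2026). Their examples prescribe the gradients. Here the gradients are given, and one weight vector must act on all coordinates at once. Weber et al. (2023) found empirically that changing loss weights alters Adam's update size. Baek et al. (2026) and Gronich & Vardi (2026) showed that Adam's implicit bias depends on the batching scheme and the learning-rate schedule, respectively. Shumailov et al. (2021) manipulated training by choosing clean batches whose gradients approximate a desired one. To our knowledge, none of this work gives a criterion for following arbitrary paths, a sample threshold, or a bound on the time required.

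Our feedback rule is Blackwell's (1956) approachability strategy. The Edgeworth and Hermite estimates in the proofs are classical in method.

## 6 CONCLUSION

Whether importance weights can replace replay depends on the optimizer. Under gradient descent the number of samples must exceed the number of parameters. Under Adam logarithmically many suffice, and in the noise-dominated regime bounded weights succeed with an arbitrarily small power of the dimension. Impossibility results for reweighting that are proved for gradient descent or sign descent therefore need not hold for Adam. It also follows that inspecting a fine-tuning dataset cannot certify the resulting model unless the weights are inspected too.

## APPENDIX

## A NOTATION

| Notation | Description |
|---|---|
| $d$, $N$ | Numbers of trainable parameters and target samples |
| $g_j$, $\sigma_j$, $h_j$ | Column $j$, its root mean square, and its standardization |
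| $q$ | $\beta_1/\sqrt{\beta_2}$, which lies in $[0,1)$ |
| $C_0$ | $(1-\beta_1)/\sqrt{(1-\beta_2)(1-q^2)}$ |
| $c_0$ | $(1-\beta_1)/\big((1-q)\sqrt{1-\beta_2}\big)$ |
| $\phi$ | Standard normal density |
| $H_n$ | Hermite polynomial of degree $n$, with unit norm in $L^2(\phi)$ |

Norms without a subscript are Euclidean. We set $0/0=\operatorname{sign}0=0$. The positive constants $c,C$ may change from line to line.

## B PROOF

### B.1 Two Basic Lemmas

Write the update in (2) as

$$\Delta_t=\lambda_t\frac{m_t}{\sqrt{v_t}+\epsilon_t},\qquad\lambda_t=\frac{\sqrt{1-\beta_2^t}}{1-\beta_1^t},\qquad0<\epsilon_t\le\epsilon.$$

The factors $\lambda_t$ are bounded and converge to $1$ geometrically. Idle steps at the start of a run leave $\theta,m,v$ unchanged, and we use them to bring $\lambda_t$ close to $1$.

**Lemma 7.** *In every coordinate, $|m_t|\le C_0\sqrt{v_t}$. A single step, or an idle period of any length, moves each coordinate by at most $C\eta$, where $C$ depends only on $\beta_1,\beta_2$.*

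*Proof.* We have $|m_t|\le(1-\beta_1)\sum_{r<t}q^r\beta_2^{r/2}|G_{t-r}|$, and Cauchy–Schwarz gives the first claim. An idle step multiplies $|m|/\sqrt v$ by $q$, so the idle updates are bounded by a geometric series. ∎

Each proof below designates certain optimizer states as *quiet*, including the state after the initial idle steps.

**Lemma 8.** *Let $0<\rho\le D$ and $5\eta D^2/\rho\le r$. Suppose that for every unit vector $\xi$, every $\theta$ within $r$ of the path, and every quiet state, there is a block of steps that*

- *ends in a quiet state,*
- *stays within $\eta D$ of $\theta$, and*
- *satisfies $\langle\xi,\sum_t\Delta_t\rangle\ge\rho$.*

*Then $\lceil2L/(\eta\rho)\rceil$ blocks suffice to follow the path within $5\eta D^2/\rho$.*

*Proof.* Let $e=\theta-\gamma(s)$, which is initially zero. Use the block for $\xi=e/\|e\|$, with any $\xi$ if $e=0$. At its last step, advance $s$ by $\eta\rho/2$, stopping at $L$. The error changes by a vector $z$ with $\|z\|\le\frac32\eta D$ and $\langle e,z\rangle\le-\frac12\eta\rho\|e\|$. Thus

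$$\|e+z\|^2\le\|e\|^2-\eta\rho\|e\|+\tfrac94\eta^2D^2.$$

If $\|e\|\ge\frac94\eta D^2/\rho$, the error does not grow. Otherwise $\|e+z\|\le4\eta D^2/\rho$. By induction, the error is at most $4\eta D^2/\rho$ between blocks and at most $5\eta D^2/\rho$ within them. ∎

### B.2 Proof of Theorem 1

*Part (i).* Let $K\subset\Omega$ be the closed $2r$-neighborhood of the path, for a small $r>0$. Call a state quiet if $v\le1$ in every coordinate and all later $\lambda_t$ lie in $[\frac12,2]$. In this proof $C$ depends only on $\beta_1,\beta_2$.

Fix $\theta\in K$ and $j$. Since $g_j(\theta)$ has entries of both signs, the hyperplane $g_j(\theta)^\perp$ meets the open positive orthant. For $l\ne j$, the vectors also orthogonal to $g_l(\theta)$ form a proper subspace of this hyperplane. Hence some $w\in(0,1)^N$ is orthogonal to $g_j(\theta)$ and to no other column. For $\theta'$ near $\theta$, the projection of $w$ onto $g_j(\theta')^\perp$ has the same properties, and it depends continuously on $\theta'$.

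By compactness there is $a>0$ such that, for all $\theta\in K$ and all $j$, some $w\in[0,1]^N$ satisfies

$$w^\top g_j(\theta)=0,\qquad|w^\top g_l(\theta)|\ge a\quad(l\ne j). \tag{7}$$

Decreasing $a$, we may also assume that every column has an entry at least $a$ and an entry at most $-a$. Let $b$ bound all $|g_{ij}|$ on $K$.

Given $\xi$ and $\theta$, choose $j$ with $|\xi_j|=\|\xi\|_\infty$ and $i$ with $\operatorname{sign}(\xi_j)g_{ij}(\theta)\ge a$. For an integer $T$ fixed below, put

$$b'=C_0+(1+\epsilon)b/a,\qquad M=\beta_2^{-T/2}b'/a.$$

The block has three parts, and we count its steps from $1$:

1. One step with weights $Mw$, where $w$ satisfies (7).
2. $T$ steps with weight $(1+\epsilon)/|g_{ij}(\theta)|$ on sample $i$ alone.
3. Idle steps until the state is quiet.

By Lemma 7 the block stays within $C\eta T\sqrt d$ of $\theta$. For small $\eta$, uniformly in $\theta$, it therefore stays in $K$, and $g_{ij}$ stays within a factor $2$ of its starting value.

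*Coordinate $j$.* The first gradient is zero. In the next $T$ steps, $\operatorname{sign}(\xi_j)G_{t,j}\in[\frac12(1+\epsilon),2(1+\epsilon)]$. Hence $\sqrt{v_{t,j}}+\epsilon\le3(1+\epsilon)$. After at most $C$ of these steps, $\operatorname{sign}(\xi_j)m_{t,j}\ge(1+\epsilon)/4$. Lemma 7 bounds the early steps and the idle period, so

$$\operatorname{sign}(\xi_j)\sum_t\Delta_{t,j}\ge T/24-C. \tag{8}$$

*Coordinates $l\ne j$.* Here $|G_{1,l}|\ge Ma$. For $t\le T+1$,

$$\sqrt{v_{t,l}}\ge\sqrt{1-\beta_2}\,\beta_2^{(t-1)/2}|G_{1,l}|,\qquad|m_{t,l}|\le\beta_1^{t-1}|G_{1,l}|+b'.$$

By the choice of $M$, this gives $|\Delta_{t,l}|\le C\big(q^{t-1}+\beta_2^{(T+1-t)/2}\big)$. Adding the idle period,

$$\sum_t|\Delta_{t,l}|\le C. \tag{9}$$

Combining (8) and (9), we obtain $\langle\xi,\sum_t\Delta_t\rangle\ge\|\xi\|_\infty(T/24-Cd)$. For $T\ge48Cd$ this is at least $\rho:=T/(48\sqrt d)$.

All gradients in the block are $O(\beta_2^{-T/2})$, with a constant independent of $T$. So the idle period lasts at most $T+O(1)$ steps, and for large $T$ the whole block has at most $3T$ steps. Fix such a $T$. Lemma 8 gives error $O(\eta)$ in at most $288\sqrt d\,L/\eta+O(T)$ steps. This proves (i) for small $\eta$.

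*Part (ii).* Suppose that $g_j$ has only positive entries at $\theta$, and hence on a ball around $\theta$. While a run from $\theta$ stays in this ball, $m_{t,j}\ge0$, so coordinate $j$ cannot increase. A short segment in the direction $e_j$ therefore cannot be followed to arbitrary accuracy. The negative case is symmetric. ∎

### B.3 Proof of Corollary 2

(a) The matrix $(g_{ij}(\theta))$ is obtained from $(-y_iz_{ij})$ by multiplying each row by a positive number. This changes neither the signs nor the proportionality of columns. Almost surely no entry vanishes and no two columns are proportional. By Theorem 1, Adam is steerable on $\mathbb R^d$ exactly when every column of $(y_iz_{ij})$ has both signs. A union bound gives the first claim, and independence gives (4).

Wendel's (1962) theorem states that $N$ i.i.d. points with a centrally symmetric density in $\mathbb R^d$ contain the origin in their convex hull with probability $\Pr(\mathrm{Bin}(N-1,\frac12)\ge d)$. Proposition 6(a) then gives the last claim.

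(b) Choose at most $1+5bL/a$ points on the path so that every point of the path is within $a/(5b)$ of one of them. Split the samples into $\lfloor N/2\rfloor$ pairs. With the stated probability, for each chosen point and each $j\ne l$, some pair satisfies the three inequalities. The entries are $b$-Lipschitz and the determinant is $4b$-Lipschitz, so their signs persist over distance $a/(5b)$. The hypotheses of Theorem 1(i) therefore hold on the path. They are open conditions, so they hold on a neighborhood of it. ∎

### B.4 Proof of Theorem 4

We first freeze the gradients at a point $\theta$ and set $\epsilon=0$. Lemma 9 shows that the laws of all mini-batch gradient coordinates lie close to one space of fixed dimension. Lemma 10 cancels Adam's drift on that space. Lemma 11 shows that fluctuations remain in every direction. We then return to the actual iteration.

Constants may now depend on $\delta,A,\beta_1,\beta_2$, and $d$ is large. Put

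$$\tau=d^{-\delta/4},\qquad k=\tau^{-4},\qquad p=k/N\le\tfrac12,\qquad\kappa=1/\log d,\qquad R=\lceil12/\delta\rceil.$$

Then $\sum_ih_{ij}^2=N$, $|h_{ij}|\le1/\tau$ and $\tau^R\le d^{-3}$. Define random weights by

$$W_i=B_i(2+\kappa\Gamma_i),\qquad B_i\sim\mathrm{Bernoulli}(p),\quad\Gamma_i\sim\mathcal N(0,1), \tag{10}$$

with all variables independent. Let $\nu^2=N\operatorname{Var}W_1\in[2k,5k]$ and $X_j=W^\top h_j/\nu$.

**Lemma 9.** *For each $j$ there is a real polynomial $P_j$ of degree at most $R^2$, with coefficients bounded by $C$, such that*

$$\sup_x\Big|\Pr(X_j\le x)-\int_{-\infty}^xP_j\phi\Big|\le Cd^{-3}.$$

*Proof.* Let $\psi(u)=\log\mathbb Ee^{\mathrm iuW_1}$. Since $\mathbb E|W_1|^r\le C_rp$ for $r\ge1$, we have $|\psi^{(r)}(u)|\le C_rp$ for $|u|\le c$. The variable $X_j$ has variance $1$, and by (5) its mean is $O(\tau^2)$. For $r\ge3$, its $r$-th cumulant $\mathsf k_r$ satisfies

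$$|\mathsf k_r|\le C_rp\,\nu^{-r}\sum_i|h_{ij}|^r\le C_r\tau^{r-2}.$$

Let $\chi$ be the characteristic function of $X_j$, and put $\Psi(\omega)=\sum_{1\le r\le R+1,\,r\ne2}\mathsf k_r(\mathrm i\omega)^r/r!$. For $|\omega|\le\tau^{-1/4}$, Taylor's theorem gives

$$\log\chi(\omega)=-\omega^2/2+\Psi(\omega)+O(\tau^R|\omega|^{R+2}),\qquad|\Psi(\omega)|\le C\tau|\omega|(1+\omega^2)\le1.$$

The function $\tilde\chi=e^{-\omega^2/2}\sum_{n<R}\Psi^n/n!$ is the Fourier transform of $P_j\phi$, for a polynomial $P_j$ as in the statement with $\int P_j\phi=1$. On the same range,

$$|\chi(\omega)-\tilde\chi(\omega)|\le C\tau^R|\omega|(1+|\omega|)^{3R+1}e^{-\omega^2/2}. \tag{11}$$

For every real $u$,

$$|\mathbb Ee^{\mathrm iuW_1}|\le1-p\big(1-e^{-\kappa^2u^2/2}\big)\le\exp\big(-\tfrac p4\min(\kappa^2u^2,1)\big).$$

Also $\min(\kappa^2\omega^2h_{ij}^2/\nu^2,1)\ge h_{ij}^2\min(\kappa^2\omega^2/\nu^2,\tau^2)$. Multiplying over $i$ gives

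$$|\chi(\omega)|\le\exp\big(-\tfrac1{20}\min(\kappa^2\omega^2,\tau^{-2})\big). \tag{12}$$

Esseen's smoothing inequality (Petrov, 1975, Chapter V) bounds the supremum in the lemma, for any $U>0$, by

$$C\int_{-U}^U\frac{|\chi(\omega)-\tilde\chi(\omega)|}{|\omega|}\,d\omega+\frac{C\sup|P_j\phi|}U.$$

Take $U=\tau^{-R}$. By (11), the range $|\omega|\le\tau^{-1/4}$ contributes $O(\tau^R)$. By (12) and the Gaussian decay of $\tilde\chi$, the rest of the integral is smaller than any power of $1/d$. ∎

For a program $u$ and $x\in\mathbb R^2$, run the scalar recursions for $m$ and $v$ from zero, with gradients $u_1^\top x,\dots,u_T^\top x,0,0,\dots$. Define

$$F_u(x)=\sum_{t\ge1}\frac{m_t}{\sqrt{v_t}}=\sum_{t\le T}\frac{m_t}{\sqrt{v_t}}+\frac q{1-q}\,\frac{m_T}{\sqrt{v_T}}.$$

This function is bounded, odd and semialgebraic. It is unchanged by positive rescaling of $x$ or of $u$. The one-step program $u_1=(1,0)$, which we call the *pulse*, has $F_u(x)=c_0\operatorname{sign}x_1$.

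**Lemma 10.** *For every $M\ge1$ there is a finitely supported distribution on programs that gives the pulse positive probability and satisfies*

$$\int_{\mathbb R^2}\mathbb E_u[F_u(x)]\,P(x)\,\phi(x_1)\phi(x_2)\,dx=0$$

*for every polynomial $P$ of degree at most $M$.*

*Proof.* Let $\mathcal V$ be the space of restrictions to the unit circle of odd polynomials of degree at most $M$. Let $\Pi$ be the $L^2$ projection onto $\mathcal V$. Since $F_u$ is odd and depends only on the angle, polar coordinates reduce the claim to $\mathbb E_u\Pi F_u=0$.

It suffices to show that the convex cone generated by the vectors $\Pi F_u$ is all of $\mathcal V$. Then $-\Pi F_{\rm pulse}$ is a finite nonnegative combination of them, and normalizing the coefficients gives the distribution.

Suppose that the cone is not all of $\mathcal V$. A proper convex cone in a finite-dimensional space lies in a closed half-space. So some nonzero $f\in\mathcal V$ satisfies

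$$\int_{\mathbb S^1}fF_u\ge0\qquad\text{for every program }u. \tag{13}$$

Since $f$ has finitely many zeros, there is $x^*\in\mathbb S^1$ with $x_1^*>0>x_2^*$ and $f(x^*)\ne0$. Choose $i\in\{1,2\}$ with $f(x^*)x_i^*<0$. For $b>0$, consider the program

$$u_1=(-x_2^*,x_1^*),\qquad u_{t+1}=\frac b{\sqrt T}\,\beta_2^{t/2}e_i\quad(1\le t\le T).$$

Write $z=u_1^\top x$ and $y=bx_i$. For $1\le t\le T$, the recursions give

$$v_{t+1}=(1-\beta_2)\beta_2^t\Big(z^2+\frac tTy^2\Big),\qquad m_{t+1}=(1-\beta_1)\beta_2^{t/2}\Big(q^tz+\frac{1-q^t}{1-q}\frac y{\sqrt T}\Big).$$

The first step, the idle tail and the terms containing $q^t$ contribute $O(1)$ to $F_u$, uniformly in $x$. Therefore, as $T\to\infty$,

$$\frac{F_u(x)}{\sqrt T}=\frac{c_0}T\sum_{t=1}^T\frac y{\sqrt{z^2+ty^2/T}}+O(T^{-1/2})\longrightarrow\frac{2c_0y}{|z|+\sqrt{z^2+y^2}}.$$

The left side is uniformly bounded. By (13) and dominated convergence,

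$$\int_{\mathbb S^1}\frac{f(x)x_i}{|z|+\sqrt{z^2+b^2x_i^2}}\ge0\qquad\text{for all }b>0. \tag{14}$$

On the circle, $z$ vanishes only at $\pm x^*$. The even function $f(x)x_i$ is bounded above by a negative constant near both points, and $1/|z|$ is not integrable there. Elsewhere the integrand is bounded uniformly in $b$. By monotone convergence, the integral in (14) tends to $-\infty$ as $b\downarrow0$. This is a contradiction. ∎

Fix the distribution from Lemma 10 with $M=2R^2$. Rescale each program so that its smallest positive entry is $1$, and let $\Lambda$ be six times the largest entry of any program. These choices depend only on $\delta,\beta_1,\beta_2$.

Let $W'$ be an independent copy of $W$, with corresponding variables $X_j'$, and draw $u$ independently. The *ideal update* is the vector $Y$ with $Y_j=F_u(X_j,X_j')$. We claim that

$$|\mathbb EY_j|\le Cd^{-3}\qquad\text{for all }j. \tag{15}$$

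A bounded semialgebraic function on the circle is piecewise monotone. Hence $F_u$ has total variation at most $C$ along every line. If a signed measure on $\mathbb R$ has total mass zero and has mass at most $e$ in absolute value on every half-line, then the integral of such a function against it is at most $Ce$ in absolute value.

By Lemma 9, we may therefore replace the laws of $X_j$ and $X_j'$, one at a time, by $P_j\phi$. The total error is at most $Cd^{-3}$, because $\int|P_j|\phi\le C$. The resulting integral is zero by Lemma 10, applied to $P_j(x_1)P_j(x_2)$. This proves (15).

**Lemma 11.** *For a unit vector $\xi$, let $Z=\sum_j\xi_j\operatorname{sign}X_j$. Then $\mathbb E|Z|\ge\rho_0$, where $\rho_0=d^{-1/2}\log^{-C}d$ in general and $\rho_0=\log^{-C}d$ if $\mu\le d^{-\delta}$.*

*Proof.* Let $\mathcal E$ be the event that

$$\Big|\frac1k\sum_iB_ih_{ij}h_{il}-\frac1N\langle h_j,h_l\rangle\Big|\le\sqrt\tau\qquad\text{for all }j,l.$$

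The terms $B_ih_{ij}h_{il}$ are bounded by $\tau^{-2}$, and their variances sum to at most $k\tau^{-2}$. Bernstein's inequality gives $\Pr(\mathcal E^c)\le2d^2e^{-c/\tau}$. On $\mathcal E$, put

$$\nu_j^2=\sum_iB_ih_{ij}^2,\qquad V_j=\frac1{\nu_j}\sum_iB_i\Gamma_ih_{ij},\qquad b_j=\frac2{\kappa\nu_j}\sum_iB_ih_{ij}.$$

Then $\operatorname{sign}X_j=\operatorname{sign}(V_j+b_j)$. Given $B$, the $V_j$ are jointly Gaussian with mean zero and variance one. Their correlations satisfy $|r_{jl}|\le\mu+3\sqrt\tau$ for $j\ne l$.

Let $n$ be the smallest positive odd integer with $d(\mu+3\sqrt\tau)^n\le\frac12$. Then $n\le C\log d$ in general, and $n\le C$ if $\mu\le d^{-\delta}$. By diagonal dominance, the matrix $(r_{jl}^n)$ has its eigenvalues in $[\frac12,\frac32]$. Define

$$a_j=\mathbb E[\operatorname{sign}(V_j+b_j)H_n(V_j)\mid B],\qquad Z_n=\mathbf 1_{\mathcal E}\sum_j\xi_ja_jH_n(V_j).$$

Note that $|a_j|\le1$. The identity $\mathbb E[H_n(V_l)\mid V_j,B]=r_{jl}^nH_n(V_j)$ shows that, on $\mathcal E$,

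$$\mathbb E[ZZ_n\mid B]=\mathbb E[Z_n^2\mid B]=\sum_{j,l}\xi_j\xi_la_ja_lr_{jl}^n\in\Big[\tfrac12\sum_j\xi_j^2a_j^2,\ \tfrac32\Big]. \tag{16}$$

If $b_j=0$, then $|a_j|=\sqrt{2/\pi}\,(n-2)!!/\sqrt{n!}\ge3/(4n)$. By Cauchy–Schwarz, a shift $b_j$ changes $a_j$ by at most $2\sqrt{|b_j|}$. So $|a_j|\ge1/(2n)$ whenever $|b_j|\le1/(64n^2)$. On $\mathcal E$ we have $\nu_j\ge\sqrt k/2$, so it is enough that

$$\Big|k^{-1/2}\sum_iB_ih_{ij}\Big|\le\frac\kappa{256n^2}.$$

The normalized sum has mean $O(\tau^2)$, variance $1-p\ge\frac12$ and Lyapunov ratio $O(\tau)$. By the Berry–Esseen theorem, this event has probability at least $c\kappa/n^2-C\tau$. Averaging (16) over $B$ gives

$$\mathbb E[ZZ_n]=\mathbb EZ_n^2\ge c\kappa/n^4\ge\log^{-6}d. \tag{17}$$

By Cauchy–Schwarz, $\mathbb EZ^2\ge\mathbb EZ_n^2$. Since $|Z|\le\sqrt d$, we obtain $\mathbb E|Z|\ge d^{-1/2}\log^{-6}d$.

Now suppose that $n\le C$. Gaussian hypercontractivity (Janson, 1997, Theorem 5.10) states that a polynomial $P$ of degree $n$ in Gaussian variables satisfies $\|P\|_{L^r}\le(r-1)^{n/2}\|P\|_{L^2}$ for $r\ge2$. Applying it conditionally on $B$ and using (16), we get $\|Z_n\|_{L^r}\le2r^{n/2}$.

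Take $r=\log d$ and $r'=r/(r-1)\le2$. Hölder's inequality and (17) give $\|Z\|_{L^{r'}}\ge\log^{-C}d$. Finally, $\mathbb E|Z|^{r'}\le d^{1/(2r-2)}\,\mathbb E|Z|\le3\,\mathbb E|Z|$, which proves the second bound. ∎

The pulse has a fixed positive probability, and on it $\langle\xi,Y\rangle=c_0Z$. Hence $\mathbb E|\langle\xi,Y\rangle|\ge c\rho_0$. By (15), $|\mathbb E\langle\xi,Y\rangle|\le Cd^{-5/2}$, which is $o(\rho_0)$. Therefore

$$\mathbb E\langle\xi,Y\rangle_+\ge c\rho_0\qquad\text{for every unit vector }\xi. \tag{18}$$

**From the ideal update to Adam.** Let $E$ be a constant fixed below. Call a state quiet if $\sqrt v\le Sd^{-E}$ in every coordinate and $|\lambda_t-1|\le d^{-4}$ at all later times. An initial idle period of length $O(\log d)$ produces such a state.

Start from a quiet state and a point $\theta$ within $d^{-A}/2$ of the path. Use the weights $S(u_{t,1}W+u_{t,2}W')$, followed by idle steps. Let $\tilde Y=\sum_t\Delta_t$ be the total update over this block. By Lemma 7, the whole block stays within $C\eta\sqrt d$ of $\theta$, and $|\tilde Y_j|,|Y_j|\le C$.

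Call the draw *admissible* if all nonzero entries of $W$ and $W'$ lie in $[1,3]$. This fails with probability at most $4Ne^{-(\log d)^2/2}\le d^{-3}$. For an admissible draw, all weights lie in $\{0\}\cup[S,\Lambda S]$, and all gradient coordinates are at most $\Lambda Sd^{2A}$ in absolute value. So $O(\log d)$ idle steps restore a quiet state.

Choose $T_1=O(\log d)$, independently of $E$, so that the steps after $T_1$ contribute at most $d^{-3}$ to each of $Y_j$ and $\tilde Y_j$. This is possible because idle updates decay geometrically. Make the block at least $T_1$ steps long.

Fix $j$, and let $m_t^\circ,v_t^\circ$ be the moments obtained from a zero state and the frozen gradients $S\nu\sigma_j\,u_t^\top(X_j,X_j')$. Then $Y_j=\sum_tm_t^\circ/\sqrt{v_t^\circ}$.

The vector $u_1$ has an entry at least $1$. Conditioning on the other variable, Lemma 9 shows that $|u_1^\top(X_j,X_j')|\ge d^{-3}$ except with probability $Cd^{-3}$. In that case, for $1\le t\le T_1$,

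$$\sqrt{v_t^\circ}\ge\sqrt{1-\beta_2}\,\beta_2^{T_1/2}Sd^{-A-3}\ge Sd^{-E_0},$$

where $E_0$ does not depend on $E$. Set $E=E_0+4$.

For an admissible draw, the actual and frozen gradients differ by at most $C\Lambda Sd^{2A}\eta\sqrt d$. If the constant in the theorem is large enough, both this quantity and $\epsilon$ are at most $Sd^{-E}$. The moment $m_t$ is a weighted average of the gradients and the starting value, and $\sqrt{v_t}$ is a weighted Euclidean norm of the gradients and the starting value of $\sqrt v$. Thus $|m_t-m_t^\circ|$ and $|\sqrt{v_t}-\sqrt{v_t^\circ}|$ are at most $CSd^{-E}$. By Lemma 7,

$$\Big|\frac{m_t}{\sqrt{v_t}+\epsilon_t}-\frac{m_t^\circ}{\sqrt{v_t^\circ}}\Big|\le\frac{|m_t-m_t^\circ|+C_0\big(|\sqrt{v_t}-\sqrt{v_t^\circ}|+\epsilon\big)}{\sqrt{v_t^\circ}}\le Cd^{-4}.$$

Summing over $t\le T_1$, and accounting for $\lambda_t$, the tails and the exceptional events, we get $\mathbb E|\tilde Y_j-Y_j|\le Cd^{-3}$. Together with (18), this yields

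$$\mathbb E\big[\langle\xi,\tilde Y\rangle_+\mathbf 1_{\rm admissible}\big]\ge2\rho,\qquad\rho:=c\rho_0.$$

Since $|\langle\xi,\tilde Y\rangle|\le C\sqrt d$, a draw is admissible and satisfies $\langle\xi,\tilde Y\rangle\ge\rho$ with probability at least $c\rho/\sqrt d$. This also gives the bound on the number of simulations in Algorithm 1.

Lemma 8 now applies with $D=C\sqrt d$ and $r=d^{-A}/2$. The error is at most $C\eta d/\rho\le\eta d^2$. Each of the $\lceil2L/(\eta\rho)\rceil$ blocks has $O(\log d)$ steps. The two values of $\rho_0$ give the two step counts. ∎

### B.5 Proof of Proposition 6

(a) The cone is closed, so some $\xi$ satisfies $\langle\xi,\dot\gamma(0)\rangle>0$ and $\langle\xi,\nabla\ell_i(\theta)\rangle\ge0$ for all $i$. Since $0$ is not in the convex hull, some vector has positive inner product with every $\nabla\ell_i(\theta)$. In particular, the cone is not all of $\mathbb R^d$. Adding a small multiple of this vector to $\xi$ makes all the inequalities strict, so they persist on a ball. Until a run leaves the ball, $\langle\xi,\theta_t\rangle$ cannot increase. This quantity initially increases along the path, which contradicts (3) for small $\zeta$.

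For the other parts we use a standard bound (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). If a class of functions has VC-subgraph index $J$ and envelope $\bar f$, then for $d$ i.i.d. points,

$$\mathbb E\sup_f\Big|\frac1d\sum_jf(g_j)-\mathbb Ef\Big|\le C\sqrt{J/d}\,\|\bar f\|_{L^2}. \tag{19}$$

The bound persists when the class and its envelope are multiplied by a fixed function, and it also holds for Rademacher averages on fixed points.

In (b) and (c) we find $\xi\ne0$ with $\langle\xi,\Delta_t\rangle\ge0$ for every possible update. A segment in the direction $\xi$ then cannot be followed.

(b) Every nonzero update has coordinates $\operatorname{sign}(\bar w^\top g_j)$ for some nonzero $\bar w\ge0$. Take $\xi_j=\mathbf 1^\top g_j$. Then

$$\mathbb E[\xi_j\operatorname{sign}(\bar w^\top g_j)]=\sqrt{2/\pi}\,\|\bar w\|_1/\|\bar w\|\ge\sqrt{2/\pi}.$$

Here $J=O(N)$ and $\|\bar f\|_{L^2}=\sqrt N$. The right side of (19) is $O(N/\sqrt d)=o(1)$, which proves (b).

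(c) Every Adam update has coordinates

$$\frac{\bar w^\top g_j}{\sqrt{g_j^\top Qg_j}+\epsilon}, \tag{20}$$

where $\bar w$ is a convex combination of the $w_t$ and $Q$ is a convex combination of the $w_tw_t^\top$. The subgraph of a positive multiple of such a function is a Boolean combination of boundedly many polynomial inequalities. The polynomials come from a linear space of dimension $O(N^2)$, so $J=O(N^2)$.

Divide $\bar w^\top g$, $\sqrt{g^\top Qg}$ and $\epsilon$ by $S\sqrt N$, and call the results $U$, $V$ and $e$. The update is a positive multiple of $f=(1+e)U/(V+e)$, with the same multiple in every coordinate. Lemma 7 gives $|U|\le CV$. Since $(V+e)/(1+e)$ lies between $V$ and $1$, we have $|f|\le C+|U|$, and $f\ge U/\max(V,1)$ when $U\ge0$.

Take $\xi_j=\exp(a\mathbf 1^\top g_j/\sqrt N-a^2/2)$ for a constant $a\ge1$. Then $\mathbb E[\xi_jf(g_j)]$ is the mean of $f$ under $\mathcal N(a\mathbf 1/\sqrt N,I)$. Under this law, $U$ is normal with mean at least $a$ and variance at most $\Lambda^2$, and $\mathbb EV^2\le2\Lambda^2a^2$.

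For large $a$, the event $\{U\ge a/2,\ V\le4\Lambda a\}$ has probability at least $\frac12$, and on it $f\ge1/(8\Lambda)$. The contribution of $\{U<0\}$ tends to zero as $a\to\infty$, uniformly over schedules. So for some $a$ depending only on $\Lambda,\beta_1,\beta_2$, we have $\mathbb E[\xi_jf(g_j)]\ge1/(20\Lambda)$ for every possible update.

The envelope $\xi_j(C+\Lambda\|g_j\|)$ has $L^2$ norm $O(\sqrt N)$. The right side of (19) is $O(\sqrt{N^3/d})=o(1)$, which proves (c).

(d) The functions (20) that arise from Adam are bounded by $C$ and have $J=O(N^2)$. For uniformly random $\xi\in\{\pm d^{-1/2}\}^d$, the Rademacher form of (19) gives $\mathbb E\sup|\langle\xi,\Delta\rangle|\le CN$, where the supremum is over all possible updates. Markov's inequality completes the proof. ∎

## C LIMITATIONS

- **The path is an input.** The theorems show that suitable weights exist and can be computed from the path. They do not show that the density-ratio weights of PGIW, or any other fixed formula, follow replay.
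- **Constants.** The constant $\Lambda$ comes from a separation argument and may be very large for small $\delta$. Theorem 4 also needs a polynomially small learning rate. We make no claim of practical efficiency.
- **Model hypotheses.** We have not verified the gradient conditions for a particular transformer. They exclude coordinates with identically zero gradients, as occur at the standard LoRA initialization before the first update.
- **Open cases.** We do not know whether bounded weights can succeed with polylogarithmically many samples. We also do not treat weights constrained to sum to one, gradient clipping, or decoupled weight decay.
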